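\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\va}{\mathbf a}
\newcommand{\vx}{\mathbf x}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{\bf How Many Candidates Can Strategy-Proof Favorite-Candidate Voting Eliminate with Bounded Distortion?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study committee elections in a metric space in which the locations of the $m$ candidates are public, each voter names only her favorite candidate, and her cost is her distance to the nearest winner. Chen, Li and Wang showed that one candidate can be eliminated by a strategy-proof mechanism of constant distortion, and asked about smaller committees.

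We ask how many candidates a randomized strategy-proof mechanism can eliminate while keeping its social cost within a bounded factor of that of the best size-$k$ committee, where $2\le k<m$. The factor may depend on $m$ and $k$, but not on the locations or the number of voters. The answer is governed by the dimension. Let $\ell=m-k$. On the line it is exactly $\max\{1,\lfloor \ell/2\rfloor\}$. In the Euclidean plane it is at most $\lceil \ell/4\rceil$, and the four color theorem lets us eliminate $\ell/4$ candidates in expectation, or $\ell/4-O(m^{2/3})$ with certainty. In three or more dimensions it is exactly one. All our mechanisms have distortion at most $3$.
\end{abstract}

\section{Introduction}

In the spatial model of social choice, voters and candidates are points of a metric space, and a committee serves each voter through the member closest to her. The \emph{social cost} of a committee is the sum of these distances. Often the candidates' locations are public, while all that is known about a voter is which candidate she likes best. A city that must close some of its libraries, for instance, knows where they stand and can ask each resident to name the one she uses. Rules that work with this information are called \emph{single-candidate vote mechanisms}, or \emph{scv mechanisms} \cite{FFG}. Their quality is measured by the \emph{distortion}, which compares their social cost with the optimum in the worst case.

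For scv mechanisms, constant distortion is known to be compatible with strategy-proofness at two extremes. Random dictatorship elects a single winner with distortion at most 3 \cite{AP,FFG}. Chen, Li and Wang \cite{CLW} eliminate a single loser with the same guarantee, and they leave open the committee sizes in between. Ren and Wang \cite{RW} found that for two winners the distortion is already unbounded.

One can always reconcile the two requirements by eliminating fewer candidates than the benchmark does. Suppose that $k$ of the $m$ libraries would serve the residents well. The city can safely close one library. How many more can it close before either the incentives or the guarantee must be given up? We show that it can close about half of the $m-k$ superfluous libraries on a line, about a quarter of them (in expectation) in the plane, and still only one in three dimensions.

\vspace{2mm}\noindent\textbf{Our Contributions.}

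Fix $m$ and $k$, and measure distortion against the best committee of size $k$. For a metric space $\Omega$, let $s(\Omega)$ be the least $s$ such that some randomized strategy-proof scv mechanism never elects more than $s$ candidates and has bounded distortion. The bound may be any function of $m$ and $k$, but it must hold for all locations and any number of voters. Let $\bar s(\Omega)\le s(\Omega)$ be the corresponding infimum when only the \emph{expected} number of winners is limited.

\begin{theorem}\label{thm:main}
Let $2\le k<m$.
\begin{enumerate}
\item[(i)] On the line, $s(\RR)=\min\{\lceil\frac{m+k}2\rceil,\,m-1\}$ and $\lfloor\frac{m+k}2\rfloor\le\bar s(\RR)\le\frac{m+k}2$.
\item[(ii)] In the Euclidean plane, $\lfloor\frac{3m+k}4\rfloor\le\bar s(\RR^2)\le\frac{3m+k}4$ and $s(\RR^2)\le\frac{3m+k}4+O(m^{2/3})$.
\item[(iii)] If $\Omega$ contains Euclidean $\RR^3$, then $s(\Omega)=\bar s(\Omega)=m-1$.
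\end{enumerate}
All upper bounds are attained with distortion at most $3$.
\end{theorem}

This answers the question of \cite{CLW} for the social cost objective and bounded distortion in the above sense. In every Euclidean space, a strategy-proof scv mechanism with exactly $k<m$ seats and bounded distortion exists if and only if $k\in\{1,m-1\}$. Part (iii) says much more. In $\RR^3$, a strategy-proof scv mechanism that keeps \emph{all but two} candidates cannot compete even with the best \emph{pair}.

In Section~\ref{sec:lb} we prove the lower bounds. We construct elections in which two candidates with neighboring Voronoi cells can almost never be eliminated together. In Section~\ref{sec:ub} we design mechanisms that respect this restriction, by eliminating a random independent set of the Delaunay graph. The fractions $\frac12$ and $\frac14$ come from the chromatic numbers of paths and planar graphs.

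We do not determine the exact order of the error term in (ii), but we show that it cannot be $o(\sqrt m)$. The results are summarized in Table~\ref{tab}, where LB and UB are lower and upper bounds on the number of seats.

\begin{table}[htbp]
\centering
\caption{Seats needed by strategy-proof scv mechanisms for bounded distortion, $2\le k\le m-2$}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|}
\hline
Space & Seats in expectation & Seats in every outcome\\
\hline
$\RR$ & LB: $\lfloor\frac{m+k}2\rfloor$ (Prop.~\ref{prop:lb}) & LB: $\lceil\frac{m+k}2\rceil$ (Props.~\ref{prop:lb}, \ref{prop:parity})\\
 & UB: $\frac{m+k}2$ (Thm.~\ref{thm:easy}) & UB: $\lceil\frac{m+k}2\rceil$ (Thm.~\ref{thm:fixed})\\
\hline
$\RR^2$ & LB: $\lfloor\frac{3m+k}4\rfloor$ (Prop.~\ref{prop:lb}) & LB: $\lfloor\frac{3m+k}4\rfloor$ (Prop.~\ref{prop:lb})\\
 & UB: $\frac{3m+k}4$ (Thm.~\ref{thm:easy}) & UB: $\frac{3m+k}4+O(m^{2/3})$ (Thms.~\ref{thm:easy}, \ref{thm:fixed})\\
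\hline
$\RR^3$ and above & \multicolumn{2}{c|}{LB $=$ UB $=m-1$ (Prop.~\ref{prop:lb}, Thm.~\ref{thm:easy})}\\
\hline
\end{tabular}
\end{table}

\vspace{2mm}\noindent\textbf{Related Work.}

Procaccia and Rosenschein \cite{PR} introduce distortion, and Anshelevich \emph{et al.} \cite{ABP} bring it to metric spaces. For a single winner and ranked ballots, the optimal deterministic distortion is 3 \cite{GHS}. Anshelevich and Zhu \cite{AZ} obtain distortion 3 from top choices when the candidates' locations are known. Feldman \emph{et al.} \cite{FFG} study strategy-proof single-winner scv mechanisms.

For committees of size $k\ge3$, rankings without locations give unbounded distortion \cite{CSV}. Banihashem \emph{et al.} \cite{Ban} study extra seats without incentive constraints, mainly against the best single candidate, and obtain distortion $1+\frac2{m-1}$ with $m-1$ seats. With known locations and no incentive constraints, $k$ seats suffice for distortion 3 \cite{CLW}. The extra seats in Theorem~\ref{thm:main} are therefore due entirely to strategy-proofness.

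In facility location games, agents report their locations and facilities can be built anywhere. Constant-factor strategy-proof mechanisms are known there for two facilities \cite{Lu}, and for three on the line \cite{AMS,Jia}.

The closest works to ours are \cite{CLW} and \cite{RW}. Our mechanisms use the scores and the projection argument of the {\sc Min-Projection-Distance} mechanism of \cite{CLW}. Ren and Wang \cite{RW} treat two seats with $k=2$. They prove a lower bound of $\frac1{12}\min\{n,\sqrt\sigma\}$ for $n$ voters and four candidates on the line, and an upper bound of $O(\sigma)$ in any dimension, where $\sigma$ is the ratio of the largest to the smallest distance between candidates. A later version of their paper bounds the distortion of larger committees in terms of $\sigma$. The device of moving votes between two candidates through voters who are equidistant from both appears in \cite{FFG,RW}, and we take it from there.

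\section{Model}

Let $\Omega=(S,d)$ be a metric space, and write $d(x,V)=\min_{v\in V}d(x,v)$. The \emph{candidates} are $m$ distinct public points $M=\{y_1,\dots,y_m\}$, and $M_y=M\setminus\{y\}$. The \emph{voters} $N=\{1,\dots,n\}$ have private locations $\vx=(x_1,\dots,x_n)\in S^n$. Voter $i$ submits an \emph{action} $a_i\in M$, and $N_{\va,y}$ is the set of voters who choose $y$ in the action profile $\va$. A location profile $\vx$ is \emph{consistent} with $\va$ if each $a_i$ is a candidate nearest to $x_i$.

An \emph{scv mechanism} $f$ maps each election $\Gamma=(\Omega,M,\va)$ to a random nonempty committee $f(\va)\subseteq M$. It need not be anonymous. Candidates outside $f(\va)$ are \emph{eliminated}.

\vspace{2mm}\textbf{The social cost objective.} The social cost of a committee $W$ is $SC(W,\vx)=\sum_{i\in N}d(x_i,W)$, and $OPT_k(\vx)$ is its minimum over the committees of size $k$. Throughout, $m$ and $k$ are fixed, with
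\[2\le k<m\qquad\text{and}\qquad \ell=m-k.\]
A mechanism has \emph{distortion} at most $D$ in $\Omega$ if $\E[SC(f(\va),\vx)]\le D\cdot OPT_k(\vx)$ for every election in $\Omega$ with $m$ candidates and every consistent $\vx$. Its distortion is \emph{bounded} if this holds for some finite $D$.

\vspace{2mm}\textbf{Strategy-proofness.} A mechanism is \emph{strategy-proof} if
\[\E[d(x,f(a_i,\va_{-i}))]\le\E[d(x,f(a_i',\va_{-i}))]\]
for every voter $i$, location $x\in S$, candidate $a_i$ nearest to $x$, and all $a_i'$ and $\va_{-i}$. Suppose that $y$ is a candidate nearest to $x$, and that $\va'$ arises from $\va$ by changing the actions of some voters in $N_{\va,y}$. Applying the definition to these voters one at a time gives
\begin{equation}\label{eq:sp}
\E[d(x,f(\va))]\le \E[d(x,f(\va'))].
\end{equation}

\section{Lower Bounds on the Committee Size}\label{sec:lb}

We place the candidates at rapidly growing distances from the origin, and give the remote ones correspondingly few votes. A group of voters that is negligible at its own candidate would then be decisive at any more remote one. The mechanism cannot exclude that the group sits on the border between the two Voronoi cells, so it has to keep one of the two candidates.

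\subsection{Elections with Separated Scales}

In this subsection and the next two, $f$ is a strategy-proof scv mechanism of distortion at most $D<\infty$ in a Euclidean space. Fix unit vectors $u_1,\dots,u_m$. For a large integer $q$, let
\[R=q^{m+1}\qquad\text{and}\qquad y_j=R^ju_j\quad(1\le j\le m).\]
Asymptotic notation refers to $q\to\infty$, with constants that depend only on $m$, $D$ and the vectors $u_j$. We have
\begin{equation}\label{eq:dist}
\tfrac12R^j\le d(y_i,y_j)\le2R^j\quad\text{for }i<j,\qquad\text{and hence}\qquad d(y_j,M_{y_j})\ge\tfrac12R^j\quad\text{for all }j.
\end{equation}
Call a pair $y_i,y_j$ with $i<j$ \emph{exposed} if there is a vector $\nu$ with
\[\langle\nu,u_i\rangle>0,\qquad\langle\nu,u_j\rangle>0,\qquad\langle\nu,u_h\rangle\le0\quad\text{for all }i<h<j.\]

\begin{lemma}\label{lem:tie}
For every exposed pair $y_i,y_j$ with $i<j$ there is a constant $\gamma>0$ such that, for all large $q$, some point $x$ satisfies
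\[d(x,y_i)=d(x,y_j)\le d(x,y_h)-\gamma R^i\qquad\text{for all }h\notin\{i,j\}.\]
\end{lemma}
\begin{proof}
Scale $\nu$ to unit length and let $\beta_h=\langle\nu,u_h\rangle$. Take $x=\lambda\nu$ with
\[\lambda=\frac{R^{2j}-R^{2i}}{2(\beta_jR^j-\beta_iR^i)}=(1+o(1))\frac{R^j}{2\beta_j}.\]
Since $d(x,y_h)^2=\lambda^2+R^{2h}-2\lambda\beta_hR^h$, we have $d(x,y_i)=d(x,y_j)$.

If $h>j$, then $d(x,y_h)-d(x,y_i)\ge R^{j+1}-2\lambda-R^i\ge R^i$ for large $q$. If $h<j$ and $h\ne i$, then $\beta_hR^h\le R^{i-1}$, because either $h<i$ or $\beta_h\le0$. Therefore
\[d(x,y_h)^2-d(x,y_i)^2\ge2\lambda(\beta_iR^i-R^{i-1})-R^{2i}=\Big(\frac{\beta_i}{\beta_j}+o(1)\Big)R^{i+j}.\]
Dividing by $d(x,y_h)+d(x,y_i)=O(R^j)$ completes the proof.
\end{proof}

The \emph{weight} of $y_j$ in an action profile $\va$ is $w_j=|N_{\va,y_j}|\,R^{j-m}$. Let $A\subseteq M$ have size $k$ and contain $y_1$. We say that $\va$ is \emph{led by} $A$ if
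\begin{itemize}
\item $w_1=R$, and $\frac12\le w_j\le R/q$ for all $j>1$;
\item $w_i\ge qw_j$ whenever $y_i\in A$ and $y_j\notin A$.
\end{itemize}

\begin{lemma}\label{lem:force}
Let $\va$ be led by $A$. With probability $1-O(1/q)$, the committee $W=f(\va)$ contains $A$ and at least one member of every exposed pair. Moreover, $\E[d(y_1,W)]=O(R/q)$.
\end{lemma}
\begin{proof}
Whenever we apply the distortion bound, we locate each voter at the candidate she votes for. By (\ref{eq:dist}), the voters at $y_j$ then pay at least $\frac12w_jR^m$ in total if $y_j$ is eliminated, and at most $2w_jR^m$ if $y_1$ is elected. There are exactly $R^m$ voters at $y_1$.

Let $\omega\le R/q$ be the largest weight outside $A$. The committee $A$ costs at most $2m\omega R^m$, so $W$ has expected cost at most $2mD\omega R^m$. It follows that $\E[d(y_1,W)]\le2mDR/q$. Every $y\in A$ has weight at least $q\omega$, so also $\Prob[y\notin W]\le4mD/q$.

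Now take an exposed pair $y_i,y_j\notin A$ with $i<j$. Let $\va'$ arise from $\va$ by moving all votes of $y_i$ to $y_j$, and let $W'=f(\va')$. In $\va'$, the weight of $y_j$ is at least $w_iR^{j-i}\ge R/2$. Since $k\ge2$, we can replace a member of $A\setminus\{y_1\}$ by $y_j$. The resulting size-$k$ committee contains $y_1$ and omits only candidates of weight at most $R/q$, so it costs at most $2mR^{m+1}/q$. The distortion bound for $\va'$ yields
\begin{equation}\label{eq:prime}
\Prob[y_j\notin W']\le\frac{8mD}q\qquad\text{and}\qquad\E[d(y_1,W')]\le\frac{2mDR}q.
\end{equation}

Let $x$ and $\gamma$ be given by Lemma~\ref{lem:tie}, and let $\rho=d(x,y_i)$. If $y_j\in W'$, then $d(x,W')=\rho$. Otherwise $d(x,W')\le\rho+d(y_i,y_1)+d(y_1,W')$. Since $y_i$ is nearest to $x$, inequalities (\ref{eq:sp}), (\ref{eq:dist}) and (\ref{eq:prime}) give
\[\rho+\gamma R^i\,\Prob[y_i,y_j\notin W]\le\E[d(x,W)]\le\E[d(x,W')]\le\rho+2R^i\cdot\frac{8mD}q+\frac{2mDR}q.\]
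Thus both $y_i$ and $y_j$ are eliminated with probability at most $18mD/(\gamma q)$. A union bound over the members of $A$ and the exposed pairs outside $A$ proves the lemma.
\end{proof}

\subsection{The Line, the Plane and Higher Dimensions}

It remains to choose directions that expose many pairs.

\begin{proposition}\label{prop:lb}
We have $\bar s(\RR)\ge\lfloor\frac{m+k}2\rfloor$ and $\bar s(\RR^2)\ge\lfloor\frac{3m+k}4\rfloor$. If $\Omega$ contains $\RR^3$, then $\bar s(\Omega)\ge m-1$.
\end{proposition}
\begin{proof}
Take the weights $w_1=R$, $w_2=\dots=w_k=q$ and $w_{k+1}=\dots=w_m=1$. This profile is led by $\{y_1,\dots,y_k\}$. Let $\alpha$ be the largest size of a subset of $\{y_{k+1},\dots,y_m\}$ with no exposed pair. By Lemma~\ref{lem:force}, the expected number of winners is at least $(1-O(1/q))(m-\alpha)$. Letting $q\to\infty$ gives $\bar s\ge m-\alpha$.

\emph{The line.} Let $u_j=1$ for all $j$. Every pair $y_i,y_{i+1}$ is exposed, so $\alpha\le\lceil\ell/2\rceil$.

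\emph{The plane.} Let $u_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$. We claim that $\nu=u_i+u_j$ exposes every pair with $1\le j-i\le3$. Indeed, $\langle\nu,u_i\rangle=\langle\nu,u_j\rangle\ge\frac12$. An index $h$ strictly between $i$ and $j$ differs from both modulo 3, so $\langle\nu,u_h\rangle=-1$. Hence $\alpha\le\lceil\ell/4\rceil$.

\emph{Three dimensions.} Let $u_j$ be the unit vector in direction $(1,j,j^2)$. For $i<j$, let $\nu=(\nu_0,\nu_1,\nu_2)$ be defined by
\[\nu_0+\nu_1t+\nu_2t^2=\big(t-i-\tfrac12\big)\big(t-j+\tfrac12\big).\]
This polynomial is positive at $i$ and $j$, and negative at the integers between them. So every pair is exposed and $\alpha=1$. Finally, a mechanism for a space containing $\RR^3$ restricts to a mechanism for $\RR^3$.
\end{proof}

\subsection{Committees of Limited Size}

When the number of seats is limited in every outcome, a second kind of manipulation matters. The supporters of a candidate may try to rescue her by making \emph{other} candidates indispensable.

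\begin{lemma}\label{lem:rescue}
Let $\va'$ arise from $\va$ by moving some votes of $y_j$, where $j>1$, and suppose that $\va'$ is led by some set. Then $\Prob[y_j\notin f(\va)]\le4\,\Prob[y_j\notin f(\va')]+O(1/q)$.
\end{lemma}
\begin{proof}
By (\ref{eq:dist}), and (\ref{eq:sp}) with $x=y_j$,
\[\tfrac12R^j\,\Prob[y_j\notin f(\va)]\le\E[d(y_j,f(\va'))]\le2R^j\,\Prob[y_j\notin f(\va')]+\E[d(y_1,f(\va'))].\]
The last term is $O(R/q)$ by Lemma~\ref{lem:force}.
\end{proof}

On the line, this decides the direction of rounding.

\begin{proposition}\label{prop:parity}
If $\ell\ge3$ is odd, then $s(\RR)\ge\lceil\frac{m+k}2\rceil$.
\end{proposition}
\begin{proof}
Suppose that $f$ never elects more than $k+\frac{\ell-1}2$ candidates. Let all $u_j=1$, and let $\va$ have weights $w_1=R$, $w_j=q^2$ for $1<j<k$, $w_k=q$, and $w_j=1$ for $j>k$. It is led by $\{y_1,\dots,y_k\}$. Obtain $\va'$ by moving $q^2$ of the $R^{\ell-1}$ votes of $y_{k+1}$ to $y_m$. For large $q$, the profile $\va'$ is led by $\{y_1,\dots,y_{k-1},y_m\}$.

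A path on $\ell$ vertices has only one vertex cover of size at most $\frac{\ell-1}2$, namely the vertices in even positions. So Lemma~\ref{lem:force} determines both committees with probability $1-O(1/q)$. For $\va$ the path is $y_{k+1},\dots,y_m$, and $y_{k+1}$ is eliminated. For $\va'$ the path is $y_k,\dots,y_{m-1}$, and $y_{k+1}$ is elected. This contradicts Lemma~\ref{lem:rescue}.
\end{proof}

In the plane the effect is stronger, because a candidate can have many neighbors.

\begin{proposition}\label{prop:sqrt}
If $m>\ell(\ell+1)/2$, then $s(\RR^2)\ge m-1$.
\end{proposition}
\begin{proof}
Suppose that $f$ never elects more than $m-2$ candidates. Split the last $\ell(\ell+1)/2$ candidates into consecutive blocks $1,\dots,\ell$. Block $t$ consists of a \emph{center} $c_t$ followed by a set $B_t$ of $\ell-t$ \emph{leaves}. Within each block, the directions of the leaves have strictly decreasing angles in $(0,\frac\pi2)$. All other directions have angle $0$.

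Each center forms an exposed pair with each of its leaves. To see this, choose $\varphi<\frac\pi2$ above the angle of the leaf and below the angles of all earlier leaves of the block. The vector $\nu=(\sin\varphi,-\cos\varphi)$ has inner product $\sin(\varphi-\theta)$ with the direction of angle $\theta$, which gives the required signs.

Say that a profile is of \emph{stage} $t$ if its weights are as follows:
\begin{itemize}
\item $y_1$ has weight $R$, and all other candidates before block 1 have weight $q^\ell$;
\item $c_1,\dots,c_{t-1}$ have weight $1$, and $c_t$ has weight in $[\frac12,1]$;
\item for $h\le t$, the leaves in $B_h$ have weight $q^{\ell-h}$;
\item all candidates after block $t$ have weight $q^{\ell-t+1}$.
\end{itemize}
Such a profile is led by the complement $A_t$ of the $\ell$-element set $\{c_1,\dots,c_t\}\cup B_t$. For any $h<t$, it can be turned into a profile of stage $h$ by moving only votes of $c_h$. Indeed, we just have to raise all weights after block $h$ to $q^{\ell-h+1}$, and this lowers the weight of $c_h$ by at most $mq^\ell/R\le\frac12$.

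We show by induction on $t$ that, in every profile of stage $t$, all of $c_1,\dots,c_t$ are elected with probability $1-O(1/q)$. For $c_h$ with $h<t$, this follows from Lemma~\ref{lem:rescue} and the induction hypothesis for stage $h$. Together with Lemma~\ref{lem:force}, we find that with probability $1-O(1/q)$ the committee contains $A_t$, contains $c_1,\dots,c_{t-1}$, and contains either $c_t$ or all of $B_t$. In this event $c_t$ is elected, since otherwise there would be $m-1$ winners.

At stage $\ell$ we have $B_\ell=\emptyset$, so all $m$ candidates are elected with probability $1-O(1/q)$. This is a contradiction.
\end{proof}

Taking $\ell=\lfloor\sqrt m\rfloor$ shows that the error term in Theorem~\ref{thm:main}(ii) cannot be replaced by $o(\sqrt m)$.

\subsection{Small Electorates}

The elections above have at least exponentially many voters in terms of $m$. In the plane, polynomially many voters already force about half of the candidates to be kept.

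\begin{proposition}\label{prop:small}
Let $t\ge2$, $m\ge2t+1$ and $n>t$. In $\RR^2$, a strategy-proof scv mechanism that elects at most $t-1$ candidates in expectation has distortion at least $4(n-t)/t^4$ on elections with $n$ voters.
\end{proposition}
\begin{proof}
Let $D<\infty$ bound the distortion on these elections. Place a candidate $o$ at the origin, candidates $c_1,\dots,c_t$ evenly on the unit circle, and candidates $z_i=Hc_i$ for a large number $H$. Place any remaining candidates at distance at least $10H$ from $o$. Let $o$ receive $n-t$ votes, let each $c_i$ receive one, and let $W$ be the outcome. The expected number of pairs $\{c_i,z_i\}$ disjoint from $W$ is at least 1. Fix $i$ with $\Prob[c_i,z_i\notin W]\ge1/t$.

Move the vote of $c_i$ to $z_i$, and let $W'$ be the new outcome. With all voters located at their votes, a committee containing $o$ and $z_i$ costs less than $t$. Hence $\E[d(o,W')]\le Dt/(n-t)$, and $\Prob[z_i\notin W']\le Dt/d(z_i,M_{z_i})$, which tends to $0$ as $H\to\infty$.

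Let $x$ be the midpoint of $c_i$ and $z_i$. Every other candidate is farther from $x$ than these two by at least $\min\{1,1-\cos\frac{2\pi}t\}\ge4/t^2$. As in Lemma~\ref{lem:force}, inequality (\ref{eq:sp}) gives
\[\frac4{t^2}\cdot\frac1t\le\Prob[z_i\notin W']\,d(c_i,o)+\E[d(o,W')].\]
Letting $H\to\infty$ yields $4/t^3\le Dt/(n-t)$.
\end{proof}

\section{Mechanisms}\label{sec:ub}

The single-loser mechanism of \cite{CLW} is strategy-proof because a voter cares only about whether her favorite survives. This remains true with many losers, provided that nobody can lose her first and second choices together. We first describe the sets of losers that have this property. We then choose among them in a way that prevents the rescues of Lemma~\ref{lem:rescue}.

\subsection{Rival Graphs}

A graph $G$ on $M$ is a \emph{rival graph} if for every $x\in S$ it has an edge $yz$ such that
\begin{equation}\label{eq:rival}
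\max\{d(x,y),d(x,z)\}\le d(x,v)\qquad\text{for all }v\in M\setminus\{y,z\}.
\end{equation}
The complete graph is a rival graph in every metric space.

\begin{lemma}\label{lem:indep}
Let $X$ be an independent set of a rival graph, and let $a$ be a candidate nearest to $x$. Then $d(x,M\setminus X)$ equals $d(x,a)$ if $a\notin X$, and equals $d(x,M_a)$ if $a\in X$.
\end{lemma}
\begin{proof}
The first case is clear. In the second case, $d(x,M\setminus X)\ge d(x,M_a)$. The value $d(x,M_a)$ is the second smallest of the $m$ distances from $x$, counted with multiplicity, so it equals the left side of (\ref{eq:rival}). As $y$ or $z$ lies outside $X$, the reverse inequality follows.
\end{proof}

In a Euclidean space, the \emph{Delaunay graph} joins $y$ and $z$ if some closed ball has both on its boundary and contains no other candidate. The following facts are standard. We include a proof because we do not assume general position.

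\begin{lemma}\label{lem:del}
The Delaunay graph is a rival graph. In $\RR$ it is the path through consecutive candidates, and in $\RR^2$ it is planar.
\end{lemma}
\begin{proof}
Suppose first that the distances from $x$ to the candidates are distinct. Let $y$ be the nearest candidate and $z$ the second nearest. The ball centered at $x$ with $z$ on its boundary contains only these two. Move its center toward $z$, keeping $z$ on the boundary. The balls are nested and shrink to $\{z\}$, so one of them has $y$ on its boundary, and $yz$ is an edge. Such points $x$ are dense, and the set of points for which some edge satisfies (\ref{eq:rival}) is closed. Hence the graph is a rival graph.

The claim for $\RR$ is immediate. In $\RR^2$, draw the edges as segments. Each segment lies in its ball, so it passes through no third candidate. Let $yz$ and $y'z'$ be edges with four distinct ends, whose balls have centers $x,x'$ and radii $\rho,\rho'$. The affine function $v\mapsto(\|v-x\|^2-\rho^2)-(\|v-x'\|^2-\rho'^2)$ is negative at $y,z$ and positive at $y',z'$. So the two segments are disjoint.
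\end{proof}

\subsection{Shortlist Mechanism}

The mechanism has the following parameters, which depend on $\Omega$ and $M$ but not on the votes:
\begin{itemize}
\item a rival graph $G$, a \emph{pool} $P\subseteq M$ with $|P|>k$, and a number $p\in(0,1]$;
\item for each $L\subseteq P$ of size $|P|-k$, a random set $X_L\subseteq L$ that is independent in $G$ and contains each member of $L$ with probability \emph{exactly} $p$.
\end{itemize}

\noindent\textbf{Mechanism 1} ({\sc Shortlist}). Given an election $\Gamma=(\Omega,M,\va)$, assign to each candidate $y$ the score $\mathrm{sc}(y)=|N_{\va,y}|\,d(y,M_y)$. Let $L$ consist of the $|P|-k$ candidates of $P$ with the lowest scores, breaking ties by index. Output $M\setminus X_L$.

\begin{theorem}\label{thm:short}
{\sc Shortlist} is a strategy-proof scv mechanism with distortion at most $1+2p$.
\end{theorem}
\begin{proof}
Consider a voter at $x$ with a nearest candidate $a$. By Lemma~\ref{lem:indep}, her expected cost under any action profile is
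\begin{equation}\label{eq:cost}
d(x,a)+p\cdot\mathbf 1[a\in L]\cdot\big(d(x,M_a)-d(x,a)\big).
\end{equation}
She can therefore gain only by removing $a$ from $L$. Voting for another candidate instead of $a$ lowers the score of $a$ and lowers no other score. So if $a\in L$ when she votes for $a$, then $a\in L$ after every deviation. This proves strategy-proofness.

Let $\vx$ be consistent with $\va$, and let $W^*$ be an optimal committee of size $k$. Since $d(x,M_a)-d(x,a)\le d(a,M_a)$, summing (\ref{eq:cost}) gives
\[\E[SC(f(\va),\vx)]\le\sum_{i\in N}d(x_i,a_i)+p\sum_{y\in L}\mathrm{sc}(y).\]
The first sum is at most $OPT_k(\vx)$. The set $P\setminus W^*$ has at least $|P|-k$ members, so
\[\sum_{y\in L}\mathrm{sc}(y)\le\sum_{y\in P\setminus W^*}\mathrm{sc}(y)\le\sum_{i\in N}d(a_i,W^*)\le\sum_{i\in N}\big(d(a_i,x_i)+d(x_i,W^*)\big)\le2\,OPT_k(\vx).\qedhere\]
\end{proof}

\begin{theorem}\label{thm:easy}
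There are strategy-proof scv mechanisms that elect
\begin{enumerate}
\item[(i)] exactly $m-1$ candidates, with distortion at most $1+\frac2\ell$, in any metric space;
\item[(ii)] $\frac{m+k}2$ candidates in expectation, with distortion at most $2$, in $\RR$;
\item[(iii)] $\frac{3m+k}4$ candidates in expectation, with distortion at most $\frac32$, in $\RR^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use {\sc Shortlist} with $P=M$, so that $|L|=\ell$. For (i), let $G$ be complete and let $X_L$ consist of one uniformly random member of $L$. Then $p=1/\ell$.

For (ii) and (iii), let $G$ be the Delaunay graph. By Lemma~\ref{lem:del}, it has a proper coloring with $\chi=2$ colors on the line. In the plane it has one with $\chi=4$ colors, since every planar graph is 4-colorable \cite{AH,RSST}. Choose one of the $\chi$ colors uniformly, and let $X_L$ be the members of $L$ of that color. Then $p=1/\chi$, and the expected number of winners is $m-\ell/\chi$.
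\end{proof}

For $\ell=1$, the mechanism in (i) is {\sc Min-Projection-Distance} of \cite{CLW}.

\subsection{Committees of Fixed Size}

To eliminate a fixed number of candidates, we need a balanced coloring of the shortlist. In the plane we obtain one by keeping a small separator out of the pool. We use the following theorem of Lipton and Tarjan \cite{LT}: for $0<\varepsilon\le1$, every planar graph on $m$ vertices has a set of $O(\sqrt{m/\varepsilon})$ vertices whose removal leaves no component with more than $\varepsilon m$ vertices. The implied constants here and below are absolute.

\begin{theorem}\label{thm:fixed}
There are strategy-proof scv mechanisms that always elect
\begin{enumerate}
\item[(i)] exactly $\lceil\frac{m+k}2\rceil$ candidates, with distortion at most $2$, in $\RR$ when $\ell\ge2$;
\item[(ii)] at most $\frac{3m+k}4+O(m^{2/3})$ candidates, with distortion at most $\frac32$, in $\RR^2$ when $\ell\ge4$.
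\end{enumerate}
\end{theorem}
\begin{proof}
Let $G$ be the Delaunay graph. Suppose that for some integer $r\ge1$, every $L\subseteq P$ of size $|P|-k$ can be partitioned into $\chi$ independent classes of size at least $r$. Choose a class with probability proportional to its size, and let $X_L$ be a uniformly random $r$-element subset of it. Each member of $L$ lies in $X_L$ with probability $p=r/(|P|-k)\le1/\chi$, which does not depend on $L$. By Theorem~\ref{thm:short}, we obtain a strategy-proof mechanism with exactly $m-r$ winners and distortion at most $1+2/\chi$.

(i) Let $P=M$. Number the members of $L$ from left to right and split them by parity. Both classes are independent and have size at least $r=\lfloor\ell/2\rfloor$.

(ii) Let $b=m^{2/3}$. The separator theorem with $\varepsilon=m^{-1/3}$ gives a set $C$ of $O(b)$ candidates such that every component of $G-C$ has at most $b$ vertices. Let
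\[P=M\setminus C\qquad\text{and}\qquad r=\Big\lceil\frac{\ell-|C|}4-b\Big\rceil.\]
If $r<1$, then $\ell=O(b)$, and Theorem~\ref{thm:easy}(i) already gives the claim. So assume $r\ge1$.

Given $L$, we build four independent classes by adding the components of $G[L]$ one at a time. Properly 4-color the next component, allowing empty color classes. Add its largest color class to the currently smallest class, its second largest to the second smallest, and so on. Any two classes then always differ in size by at most $b$. Indeed, each step adds to their difference a number of absolute value at most $b$ whose product with that difference is nonpositive. In the end, every class has at least $\lceil|L|/4-b\rceil=r$ members. The number of winners is $m-r\le m-\ell/4+O(b)$, as claimed.
\end{proof}

Theorem~\ref{thm:main} now follows. Propositions~\ref{prop:lb} and~\ref{prop:parity} give the lower bounds. Theorems~\ref{thm:easy} and~\ref{thm:fixed} give the upper bounds, with Theorem~\ref{thm:easy}(i) covering the small values of $\ell$ excluded from Theorem~\ref{thm:fixed}.

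\section{Concluding Remarks}

We have studied how far a set of candidates can be reduced by strategy-proof favorite-candidate voting with bounded distortion. In the worst case, the losers must essentially form an independent set of the Delaunay graph. In three dimensions this graph can be complete, which explains the special position of single-loser elections. On the line and in three or more dimensions the transition is abrupt: distortion at most 3 is available with $s(\Omega)$ seats, and no bound is available with one seat fewer.

\paragraph{Extension.} Ballots of any fixed length still require a number of seats linear in $m$. Suppose that each voter ranks her $\tau$ nearest candidates, and that strategy-proofness requires every truthful ballot to be optimal.

\begin{proposition}
For ballots of length $\tau$, the lower bounds of Proposition~\ref{prop:lb} hold with $m$ replaced by $m'=\lfloor m/\tau\rfloor$, provided that $m'>k$.
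\end{proposition}
\begin{proof}
Take the construction of Proposition~\ref{prop:lb} with $m'$ candidates and a fixed large $q$. Replace each $y_j$ by a group of at least $\tau$ candidates $y_j,(1-\varepsilon)y_j,(1-2\varepsilon)y_j,\dots$, using $m$ candidates in total. Interpret a vote for $y_j$ as the ballot listing the first $\tau$ members of its group in this order. Given a strategy-proof mechanism of distortion at most $D$, let $g_\varepsilon(\va)$ be the set of those $y_j$ whose group contains a winner. There are finitely many profiles $\va$ with the given number of voters. So the distributions $g_\varepsilon(\va)$ converge to distributions $g(\va)$ along some sequence $\varepsilon\to0$, and $g$ obeys the same limit on the expected size as the given mechanism.

The proof of Lemma~\ref{lem:force} uses only two properties, and $g$ has both. The first is the distortion bound for voters located at the points $y_j$. It passes to the limit, because our ballot for $y_j$ is truthful at $y_j$ when $\varepsilon$ is small. The second is (\ref{eq:sp}) for voters of $y_i$ at the point $x$ of Lemma~\ref{lem:tie}. There $\langle x-y_i,y_i\rangle=\lambda\beta_iR^i-R^{2i}>0$. A point $x'$ strictly between $x$ and $y_i$ therefore has $\langle x'-y_i,y_i\rangle>0$, and it is strictly closer to $y_i$ than to any other $y_h$. Hence our ballot for $y_i$ is truthful at $x'$ for small $\varepsilon$. Letting $\varepsilon\to0$ and then $x'\to x$ gives (\ref{eq:sp}) for $g$. The proof of Proposition~\ref{prop:lb} now applies to $g$.
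\end{proof}

\paragraph{Future direction.} In the plane, the largest gap between $s(\RR^2)$ and $\frac{3m+k}4$ over all $k$ lies between $\Omega(\sqrt m)$ and $O(m^{2/3})$, and it would be interesting to find its order. Our lower bounds do not cover full rankings or reported locations, and we do not know how many seats these require. The corresponding question for the social utility objective of \cite{CLW} is also not addressed here.

\end{document}
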